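# Sharp Thresholds for the Distinct Elements Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of queries needed to decide whether a sequence of length $n$ has at most $T$ or at least $K$ distinct elements. Raskhodnikova, Ron, Shpilka, and Smith [*SIAM J. Comput.*, 39 (2009), pp. 813–842] proved lower bounds for $K=n-T$ and $K=n/11$ that are nearly linear when $T=n^{1-o(1)}$. We determine the query complexity up to an absolute constant factor for all $1\le T<K\le n$. We also prove sharp thresholds, with their leading constants, for wide gaps, narrow gaps, and gaps between fixed fractions of $n$. For example, if $K=n-T$ and $n^{2/3}\ll T\ll n$, the best success probability jumps from $\frac12+o(1)$ to $1-o(1)$ at $T^2/(n\ln(T^3/n^2))$ queries. The same threshold holds for distribution support size. The main tool is a replacement for the condition of proportional moments: we require the cosine transforms of the square roots of the frequencies to agree on an interval.

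**Key words.** distinct elements problem, distribution support size, lower bounds, sharp thresholds, spectral gaps

**AMS subject classifications.** 68Q17, 68Q25

## 1. Introduction.

This paper is about the decision version of DISTINCT-ELEMENTS:

> *Given integers $1\le T<K\le n$ and query access to a sequence in $[n]^n$, decide whether it has at most $T$ or at least $K$ distinct elements, under the promise that one of the two holds.*

We call positions *balls* and symbols *colors*. Let $Q(n,T,K)$ be the least number of queries with which a randomized adaptive algorithm solves the problem with error probability at most $1/3$. The companion problem is DISTRIBUTION-SUPPORT-SIZE:

> *Given independent samples from a distribution whose nonzero probabilities are at least $1/n$, decide whether its support has size at most $T$ or at least $K$.*

An algorithm for the second problem solves the first by sampling balls uniformly. Lower bounds on $Q$ therefore apply to both.

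Charikar et al. [CCMN00] and Bar-Yossef, Kumar, and Sivakumar [BKS01] settled worst-case multiplicative approximation, for which the hard case is $T=1$. Raskhodnikova, Ron, Shpilka, and Smith [RRSS09] treated large $T$. For $T\ge 2n^{3/4}\sqrt{\log n}$ they proved the lower bound
$$\Omega(n^{1-2/k}),\qquad k=\left\lfloor\sqrt{\frac{\log n}{\log(n/T)+\frac12\log\log n+1}}\right\rfloor .$$
It holds for $K=n-T$ against algorithms that sample uniformly, and for $K=n/11$ against all algorithms.

Much of the later work concerns small additive error. For support size with error $\epsilon n$ and small $\epsilon$, Valiant and Valiant [VV11] found the dependence $n/\log n$, and Wu and Yang [WY19] the dependence on $\epsilon$. For DISTINCT-ELEMENTS with sampling with replacement, Wu and Yang [WY18] gave bounds that are tight within a factor $O(\log\log n)$ for errors up to $cn$, where $c$ is a small constant. For larger errors, the lower bound in their Table 1 is still that of [RRSS09]. Section 1.3 discusses further related results.

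### 1.1. Tight bounds and sharp thresholds.

*All pairs of thresholds.* Theorem 2.1 gives one formula for the order of $Q(n,T,K)$, with no restriction on the parameters.

*Leading constants.* Theorem 2.3 locates the point at which the problem passes from hopeless to easy. For the two problems of [RRSS09], with $T=n^{1-\epsilon}$ and fixed $0<\epsilon\le 1/16$, the comparison is as follows.

| | Lower bound of [RRSS09] | Sharp threshold, all algorithms |
|---|---|---|
| $K=n-T$ | $\Omega(n^{1-3\sqrt\epsilon})$, uniform sampling | $\dfrac{n^{1-2\epsilon}}{(1-3\epsilon)\ln n}$ |
| $K=n/11$ | $\Omega(n^{1-3\sqrt\epsilon})$ | $\dfrac{10\,n^{1-\epsilon}}{(1-\epsilon)\ln n}$ |

As another illustration, take the petition example of [RRSS09], where $n/15$ distinct signers must be told apart from $n/100$. Our bounds place the number of signatures to be read between $0.14\,n/\ln n$ and $0.165\,n/\ln n$, asymptotically.

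### 1.2. Techniques.

*A spectral condition.* If each ball is sampled with probability $p$, the count of a color with $x$ balls has generating function $(1-p+pz)^x$. This is a Gaussian function of $t=\sqrt x$, so sampling suppresses high frequencies in $t$. If two inputs agree up to frequency $a$, their expected collision counts differ by a factor of order $e^{-a^2/(8p)}$ times the size of the instance. This condition replaces the proportional moments of [RRSS09]. For wide gaps we construct an asymptotically optimal pair explicitly.

*Matching algorithms.* A function built from $\cos(\xi\sqrt x)$ with $\xi\le a$ has an unbiased estimator with standard deviation about $e^{a^2/(8p)}$. The two exponents coincide, which is why the thresholds are sharp. These functions are scaling limits of the Chebyshev polynomials used in [WY19]. The duality between hard instances and linear estimators, which we use for fixed fractions, is developed in general form by Polyanskiy and Wu [PW19].

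### 1.3. Related results.

Polyanskiy and Wu [PW19] showed that sampling a fixed fraction $p$ of the balls gives optimal additive error $n^{1-\frac12\min\{1,\,p/(1-p)\}}$, up to logarithmic factors. This already identifies the threshold for additive error $n^{1-c}$ with fixed $0<c<1/2$. Part 3 of Theorem 2.3 extends their result to prescribed $T$ and $K$ and to vanishing sampling rates. Its proof uses the complex-analytic and Laguerre-polynomial methods of [PSW17, PW19].

Improving on [FH25], Wang [Wan26] and Bao, Gao, and Yao [BGY26] showed that $O(T/(\epsilon\log T))$ samples suffice to test whether a distribution has support size at most $T$ or is $\epsilon$-far from that. With $\epsilon=(K-T)/n$, this gives the upper bound of Theorem 2.1 in the range $2T\le K\le n/2$. Kelman, Linder, and Raskhodnikova [KLR25] proved an $\Omega(T/\log T)$ query bound for the corresponding testing problem on sequences, with constant $\epsilon$ and $T\le\sqrt n/\log n$.

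## 2. Main results.

Put $U=n-K$ and $V=n-T$, and define
$$\rho=\frac{TU}{KV},\qquad \gamma=1-\rho=\frac{n(K-T)}{KV},\qquad N=\frac{TU^2}{nV},\qquad \beta=\frac1K\sqrt{\frac{nT}{V}} .$$
Here $\rho$ is the odds ratio of the two thresholds, $\beta$ is the sampling rate in the birthday bound, and $N$ is the effective size of the problem. Direct calculation gives
$$\rho=\beta\sqrt N,\qquad \frac\rho\gamma=\frac{TU}{n(K-T)},\qquad N=\frac{\rho KU}{n}\le\min\{T,U\},\qquad \gamma\ge\frac n{KV}\ge\beta^2. \tag{1}$$

**Theorem 2.1.** *For all integers $1\le T<K\le n$, with absolute implied constants,*
$$Q(n,T,K)=\Theta\left(n\beta+\frac{n\ln(1/\gamma)}{\ln(2+N)}\right).$$

All further asymptotic statements refer to a sequence of triples $(n,T,K)$.

**Definition 2.2** (sharp threshold). A number of queries $s$ is *asymptotically sufficient* if, for each fixed $\delta>0$, some algorithm with at most $(1+\delta)s$ queries has worst-case error $o(1)$. It is *asymptotically necessary* if, for each fixed $\delta>0$, every algorithm with at most $(1-\delta)s$ queries has worst-case error at least $\frac12-o(1)$. If it is both, it is a *sharp threshold*.

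A *profile* is a summable function $\mu:\{1,2,\dots\}\to[0,\infty)$. We think of $\mu(x)$ as the number of colors with $x$ balls, and write $M_j(\mu)=\sum_x x^j\mu(x)$. For $0<q_0<q_1<1$, let $a^*(q_0,q_1)$ be the supremum of all $a\ge0$ for which there are profiles $\mu_0,\mu_1$ with $M_1(\mu_i)\le1$, $M_0(\mu_0)\le q_0$, $M_0(\mu_1)\ge q_1$, and
$$\sum_{x\ge1}\big(\mu_1(x)-\mu_0(x)\big)\big(1-\cos(\xi\sqrt x)\big)=0\qquad\text{for all }\xi\in[0,a]. \tag{2}$$

**Theorem 2.3.** *Suppose that $N\to\infty$.*

1. *(Wide gaps.) If $T\le K/2$, then $\frac{TU}{K\ln N}$ queries are asymptotically necessary and $\frac{TU}{(K-T)\ln N}$ are asymptotically sufficient. In particular, if $T=o(K)$, then*
$$\frac{T(n-K)}{K\ln N}$$
*is a sharp threshold. The same statements hold for* DISTRIBUTION-SUPPORT-SIZE.

2. *(Fixed fractions.) If $T/n\to q_0$ and $K/n\to q_1$, where $0<q_0<q_1<1$, then $0<a^*(q_0,q_1)<\infty$, and a sharp threshold is*
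$$\frac{a^*(q_0,q_1)^2}{4}\cdot\frac n{\ln n}.$$

3. *(Narrow gaps.) If $\gamma\to0$ and $\gamma^2N\to\infty$, then a sharp threshold is*
$$\frac{2\ln(1/\gamma)}{2\ln(1/\gamma)+\ln N}\cdot n.$$

Substitution gives the following for the two problems of [RRSS09].

**Corollary 2.4.** *For $K=n-T$, the sharp threshold is*

- *$\frac{T^2}{n\ln(T^3/n^2)}$ if $n^{2/3}\ll T\ll n$;*
- *$\frac{a^*(q,1-q)^2\,n}{4\ln n}$ if $T/n\to q\in(0,\frac12)$;*
- *$\frac{2n\ln(n/\Delta)}{2\ln(n/\Delta)+\ln n}$ if $T=\frac n2-\Delta$ and $\sqrt n\ll\Delta\ll n$.*

*At the two ends, the complexity is $\Theta(\sqrt T)$ for $T=O(n^{2/3})$ and $\Theta(n)$ for $\Delta=O(\sqrt n)$. For $K=\lceil n/11\rceil$ and $1\ll T\ll n$, the sharp threshold is $10\,T/\ln T$.*

We do not know a closed form for $a^*$. For sequences outside the three cases of Theorem 2.3 we determine only the order of magnitude.

Section 3 reduces general algorithms to ones that see a Bernoulli sample. Section 4 constructs the objects behind the hard instances, and section 5 gives a criterion for indistinguishability. Section 6 proves the lower bounds of both theorems, and section 7 the upper bounds.

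We write $(x)_k=x(x-1)\cdots(x-k+1)$ and $\operatorname{sinc}t=(\sin t)/t$. Implied constants may depend on quantities declared fixed, such as $\epsilon$.

## 3. Algorithms for DISTINCT-ELEMENTS with Bernoulli samples.

The *histogram* of a sample is $(\mathsf F_1,\mathsf F_2,\dots)$, where $\mathsf F_k$ counts the colors that occur in it exactly $k$ times.

**Definition 3.1** (Bernoulli algorithm). A *Bernoulli-$p$ algorithm* sees only the histogram of a sample that contains each ball independently with probability $p$. Let $\mathrm{err}(p)=\mathrm{err}(p;n,T,K)$ be the least worst-case error of such an algorithm. Along a sequence of triples, the rate $p$ is *hard* if $\mathrm{err}(p)\ge\frac12-o(1)$.

Part (b) of the next lemma is the symmetrization argument of [BKS01].

**Lemma 3.2.**

(a) *$\mathrm{err}(p)$ is nonincreasing in $p$.*

(b) *If an algorithm makes at most $s$ queries and has error $\eta$, then $\mathrm{err}(p)\le\eta+\Pr[\mathrm{Bin}(n,p)<s]$.*

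(c) *$\mathrm{err}(p;n+m,T+m,K+m)\ge \mathrm{err}(p;n,T,K)$ for all integers $m\ge0$.*

*Proof.* Given the histogram, list the sampled balls in random order, and give their colors distinct random names from $[n]$. Subsampling this list proves (a).

For (b), answer each query to a new position with the next ball on the list. Conditioned on the list having at least $s$ entries, this is a run on the input with its positions and color names permuted at random. These permutations preserve the number of colors.

For (c), append $m$ balls with new, distinct colors. This is simulated by adding an independent $\mathrm{Bin}(m,p)$ variable to $\mathsf F_1$. □

Part (b) and Chebyshev's inequality have two consequences. If $p$ is hard and $np\to\infty$, then $np$ queries are asymptotically necessary. If $\mathrm{err}(p)\ge0.4$, then $Q\ge np/100$. For the latter, note that $Q\ge1$, so $np>100Q$ would give $\Pr[\mathrm{Bin}(n,p)<Q]<0.02$.

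## 4. Profiles and the spectral condition.

For a finite even signed measure $\sigma$ on $\mathbb R$, write $\hat\sigma(\xi)=\int\cos(\xi t)\,d\sigma(t)$.

**Definition 4.1** (spectral condition). The measure $\sigma$ has *spectral gap* $a$ if $\hat\sigma$ vanishes on $[-a,a]$.

Equation (2) is a condition of this kind on the points $\pm\sqrt x$. Differentiating it at $\xi=0$ shows that $M_j(\mu_0)=M_j(\mu_1)$ whenever $j\ge1$ and both sides are finite. These equalities are the proportional moments of [RRSS09].

To control tails, we use the following window, for a fixed integer $r\ge2$ and $\eta>0$:
$$v_\eta(t)=\operatorname{sinc}^{2r+2}\!\Big(\frac{\eta t}{2r+2}\Big)\in[0,1].$$

**Claim 4.2.** *If $\sigma$ has spectral gap $a>\eta$, then $v_\eta\sigma$ has spectral gap $a-\eta$.*

*Proof.* The window is the characteristic function of a symmetric random variable $Y$ with $|Y|\le\eta$. Hence $v_\eta(t)\cos(\xi t)=\mathsf E\cos((\xi+Y)t)$. □

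In the next theorem, a point $t$ stands for a ball whose color has about $1+t^2$ balls. An atom at $0$ produces many colors, while a small integral of $t^{-2}$ means few colors.

**Theorem 4.3** (measures satisfying the spectral condition). *Fix $\epsilon\in(0,1)$ and $r\ge2$. For all $\kappa\in(0,1)$ and $a>0$ there are even nonnegative measures $P_0,P_1$ such that $P_1-P_0$ has spectral gap $a$ and the following hold.*

1. *$P_1(\{0\})=\kappa$ and $\int t^{-2}\,dP_0\le\dfrac{a^2\kappa}{4(1-\epsilon)^2(1-\kappa)}$.*
2. *The common total mass of $P_0$ and $P_1$ is at most $1$ and is $O(\kappa)$.*
3. *$\int(at)^{2k}\,dP_i=O(\kappa(1-\kappa))$ for $1\le k\le r$ and $i=0,1$.*

*The relation to Krein's extension problem.* Matching moments is related to the Hamburger problem. In the same way, matching Fourier transforms on an interval is related to Krein's problem of extending a positive definite function; see [DM76, MP14]. Our construction follows a classical pattern from that theory: it takes the spectral measures of one string under two boundary conditions. We verify its properties directly.

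*Proof of Theorem 4.3.* We first construct probability measures whose difference has spectral gap $1$. We then apply the window and rescale.

*Construction.* Let $c=\kappa/(2(1-\kappa))$ and $\theta(t)=t+2\arctan(ct)$. For $j\in\mathbb Z$, define $t_j$ by $\theta(t_j)=\pi j$, and put
$$m_j=\frac{2c}{(1+c^2t_j^2)\,\theta'(t_j)}=\frac{2c}{1+2c+c^2t_j^2}.$$
Let $Q_1$ have mass $m_j$ at $t_j$ for even $j$, and let $Q_0$ have mass $m_j$ at $t_j$ for odd $j$. Note that $t_0=0$, $m_0=\kappa$, and $|t_j|\ge(|j|-1)\pi$.

*Analysis.*

**Lemma 4.4.** *$Q_0$ and $Q_1$ are probability measures, $Q_1-Q_0$ has spectral gap $1$, and $\int t^{-2}dQ_0=c/2$.*

*Proof.* Let $S(z)=\sin\frac z2+cz\cos\frac z2$ and $C(z)=\cos\frac z2-cz\sin\frac z2$. Then $C\pm iS=e^{\pm iz/2}(1\pm icz)$. For $\operatorname{Im}z>0$ we have $|C+iS|<|C-iS|$, so neither $S$ nor $C$ vanishes there. By conjugation, all their zeros are real.

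On the real line, $C+iS=\sqrt{1+c^2t^2}\,e^{i\theta(t)/2}$. So the zeros of $S$ are the $t_j$ with $j$ even, and at these points $S'=\theta'C/2$. The zeros of $C$ are the $t_j$ with $j$ odd, and at these points $C'=-\theta'S/2$. Define
$$G_1(z)=\frac{c\cos\frac z2}{S(z)}=\frac1{z+c^{-1}\tan\frac z2},\qquad G_0(z)=-\frac{c\sin\frac z2}{C(z)}=\frac1{z-c^{-1}\cot\frac z2}.$$
We have $C+czS=(1+c^2z^2)\cos\frac z2$ and $S-czC=(1+c^2z^2)\sin\frac z2$. It follows that the poles of $G_i$ are the atoms $t_j$ of $Q_i$, that they are simple, and that their residues are $m_j$.

Integrate over the squares with vertices $(\pm1\pm i)(2\pi k+\pi/2)$, as $k\to\infty$. On these contours, $\tan\frac z2$ and $\cot\frac z2$ are bounded, and $|\sin z|=\Omega(e^{|\operatorname{Im}z|})$. Thus $G_i(z)=1/z+O_c(|z|^{-2})$, and $Q_i$ has total mass $1$.

The integrals of $G_0(z)/z^2$ tend to $0$, and its residue at $0$ is $-c/2$. This gives $\int t^{-2}dQ_0=c/2$. Finally,
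$$G_1-G_0=\frac c{SC}=-\frac{2G_0G_1}{c\sin z}.$$
So for $|\xi|\le1$ we have $(G_1-G_0)(z)\cos(\xi z)=O_c(|z|^{-2})$ on the contours. The sum of the residues of this function, which is $\hat Q_1(\xi)-\hat Q_0(\xi)$, is therefore zero. □

Let $P_i$ be the image of $v_\epsilon Q_i$ under $t\mapsto(1-\epsilon)t/a$. Claim 4.2 and Lemma 4.4 give the spectral gap, item 1, and the bound $1$ on the mass. The bound $O(\kappa)$ follows from $m_j\le\kappa$ and $\sum_jv_\epsilon(t_j)=O(1)$. For item 3, use
$$m_jt_j^2\le2\min\{c,1/c\}(1+t_j^2)\le9\kappa(1-\kappa)(1+t_j^2)$$
and $\sum_j(1+t_j^2)^rv_\epsilon(t_j)=O(1)$. These bounds are uniform in $c$. This proves Theorem 4.3. □

Narrow gaps require a different construction.

**Lemma 4.5.** *Fix $r\ge2$. For $\eta\ge1$, let*
$$G(z)=(1-z)^{2r+5}\exp\Big(-\eta\,\frac{1+z}{1-z}\Big)=\sum_{x\ge0}\nu(x)z^x.$$
*Then $\nu(0)=e^{-\eta}$, $\sum\nu(x)=\sum x\nu(x)=0$, and $\sum x^r|\nu(x)|=O(\eta^{r+2})$. For $p\le\frac12$ and $|z|<1$, we have $|G(1-p+pz)|\le e^{-\eta(1-p)/p}$.*

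*Proof.* The function $G$ is continuous on the closed unit disk. At $z=e^{i\theta}$, the exponential factor is $e^{-i\eta\cot(\theta/2)}$. Its $j$th derivative in $\theta$ is $O(\eta^j|\theta|^{-2j})$ for $0<|\theta|\le\pi$. Hence the derivatives of $G(e^{i\theta})$ of order at most $r+2$ are $O(\eta^{r+2}|\theta|)$, and they extend continuously by $0$ at $\theta=0$. Integration by parts gives $|\nu(x)|=O(\eta^{r+2}x^{-r-2})$. The two sums vanish because $G(e^{i\theta})$ and its derivative vanish at $\theta=0$.

For $w=1-p+pz$, we have $|1-w|\le1$ and $\operatorname{Re}\frac{1+w}{1-w}=\frac2p\operatorname{Re}\frac1{1-z}-1\ge\frac1p-1$. This gives the last claim. □

## 5. Indistinguishability by Bernoulli algorithms.

For a profile $\mu$ and $k\ge1$, the expected number of colors sampled exactly $k$ times is
$$\lambda_k(\mu)=\sum_x\mu(x)\Pr[\mathrm{Bin}(x,p)=k].$$
This is the coefficient of $z^k$ in $\sum_x\mu(x)(1-p+pz)^x$. We show that it is enough for these expectations to agree to slightly better than square-root accuracy.

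**Theorem 5.1** (indistinguishability). *Fix $\epsilon\in(0,1)$ and let $r=\lceil20/\epsilon\rceil$. Consider a sequence of lengths $n$, numbers $N\to\infty$, rates $p\le\frac12$, and profiles with $M_1(\mu_0)=M_1(\mu_1)=n-R$. Suppose that, for $i=0,1$,*

(a) *$|\lambda_k(\mu_1)-\lambda_k(\mu_0)|=O(N^{1/2-\epsilon})$ uniformly in $k\ge1$;*

(b) *$p^r\sum_x(x)_r\,\mu_i(x)=O(N)$;*

(c) *$pR=\Omega(N/\ln N)$ and $pM_2(\mu_i)=o(R)$.*

*Then there are random inputs $X_0,X_1$ of length exactly $n$ whose Bernoulli-$p$ histograms have statistical difference $o(1)$. Except with probability $o(1)$, the input $X_i$ has $1+Z_i$ colors, where $Z_i\sim\mathrm{Po}(M_0(\mu_i)+d)$. Here $d=o(N)$ depends only on $N$ and $\epsilon$.*

*Proof.* We first add noise common to both profiles. Let $L=\lceil N^{\epsilon/10}\rceil$. Obtain $\mu_i'$ from $\mu_i$ by adding $N/L^4$ at $x=\lceil k/p\rceil$ for each $k\in[L]$. This adds $d=N/L^3$ to $M_0$. It adds $O(N/(Lp))=o(R)$ to each of $M_1$ and $pM_2$. By Claim A.1(2),
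$$\lambda_k(\mu_i')=\Omega(N/L^5)\qquad(1\le k\le L). \tag{3}$$

Independently for each $x$, create $\mathrm{Po}(\mu_i'(x))$ *ordinary* colors with $x$ balls each. Their total number of balls $W_i$ has mean $n-R'$, where $R'=(1-o(1))R$ does not depend on $i$. Its variance is $M_2(\mu_i')=o(R/p)=o(R^2)$. So $n-W_i\ge R/2$ with probability $1-o(1)$. In that event, complete $X_i$ with $n-W_i$ balls of one new *background* color. Otherwise, let $X_i$ be arbitrary.

Given the ordinary colors and their samples, the background color is seen $\mathrm{Bin}(n-W_i,p)$ times. Replace this count by an independent $\mathrm{Bin}(\lfloor R'\rfloor,p)$ variable. By Claim A.1(1), this changes the joint distribution by
$$o(1)+O\big(\sqrt{p/R}\big)\big(1+\sqrt{M_2(\mu_i')}\big)=o(1).$$
The new count has the same distribution for $i=0$ and $i=1$. So it remains to compare the histograms of the ordinary colors.

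By Poisson splitting, their entries are independent Poisson variables with means $\lambda_k(\mu_i')$. Let $\Delta_k=\lambda_k(\mu_1)-\lambda_k(\mu_0)$. By Claim A.1(3), the square of the statistical difference is at most
$$\sum_{k\le L}\frac{\Delta_k^2}{\lambda_k(\mu_0')}+\sum_{k>L}|\Delta_k| .$$
By (a) and (3), the first sum is $O(L^6N^{-2\epsilon})=o(1)$. Markov's inequality gives $\Pr[\mathrm{Bin}(x,p)>L]\le p^r(x)_r/(L)_r$. So by (b), the second sum is $O(N/L^r)=o(1)$. □

The next lemma derives condition (a) from a spectral gap.

**Lemma 5.2.** *Let $a=O(1)$ and $p=o(a^2)$. Suppose that $\sigma$ has spectral gap $a$ and that $|\hat\sigma(\xi)|\le M\xi^2/a^2$ for $|\xi|>a$. Let $u(z)$ be either $p(1-z)$ or $-\ln(1-p(1-z))$. Then the Taylor coefficients at $0$ of*
$$H(z)=\int e^{-u(z)t^2}\,d\sigma(t)$$
*are uniformly $O(Me^{-a^2/(8p)})$.*

*Proof.* Let $|z|<1$. Since $p\to0$, we have $|u|\ge p|1-z|/2$ and $1/u=1/(p(1-z))+O(1)$. Therefore
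$$\zeta:=\frac{a^2}4\operatorname{Re}\frac1u\ge\frac{a^2}{8p}-O(1)\to\infty .$$
In particular $\operatorname{Re}u>0$, and $e^{-ut^2}=(4\pi u)^{-1/2}\int e^{-\xi^2/(4u)}\cos(\xi t)\,d\xi$. Integrating against $\sigma$ and substituting $\xi=ay$ gives
$$|H(z)|\le\frac{Ma}{\sqrt{|u|}}\int_1^\infty y^2e^{-\zeta y^2}dy=O\Big(\frac{Ma\,e^{-\zeta}}{\zeta\sqrt{p|1-z|}}\Big)=O\Big(\frac{Me^{-a^2/(8p)}}{\sqrt{|1-z|}}\Big).$$
The averages of $|1-z|^{-1/2}$ over circles about $0$ stay bounded as the radius tends to $1$. Cauchy's formula completes the proof. □

## 6. Proof of the lower bounds (Theorems 2.1 and 2.3).

In the next three lemmas, $\delta\in(0,1)$ is fixed. Their proofs use a fixed $\epsilon>0$ that is small in terms of $\delta$, and $r=\lceil20/\epsilon\rceil$.

**Lemma 6.1** (wide gaps). *If $T\le n/2$ and $N\to\infty$, then the rate $(1-\delta)\frac{TU}{Kn\ln N}$ is hard.*

*Proof.* Set
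$$\omega=\frac{KU}{n^2},\qquad \kappa=\frac Kn+\epsilon\omega,\qquad a^2=4(1-\epsilon)^5\frac{TU}{Kn},\qquad p=\frac{a^2}{4(1+2\epsilon)\ln N}.$$
Then $\kappa\le(1+\epsilon)K/n$ and $(1-\epsilon)U/n\le1-\kappa\le U/n$, so $\kappa(1-\kappa)=O(\omega)$. Since $V\ge n/2$, we also have $n\omega a^2=\Theta(N)$.

Take $P_0,P_1$ from Theorem 4.3, let $n'=(1-\epsilon\omega/2)n$, and define
$$\mu_i(x)=\frac{n'}x\int\Pr[\mathrm{Po}(t^2)=x-1]\,dP_i(t).$$
These profiles are supported on integers, with no rounding. They have the same first moment $n'P_i(\mathbb R)$, and $R\ge\epsilon\omega n/2$. We check the hypotheses of Theorem 5.1.

Since $\frac1x\Pr[\mathrm{Bin}(x,p)=k]=\frac pk\Pr[\mathrm{Bin}(x-1,p)=k-1]$, we have
$$\lambda_k(\mu_i)=\frac{n'p}k\int\Pr[\mathrm{Po}(pt^2)=k-1]\,dP_i(t).$$
The integrand is the coefficient of $z^{k-1}$ in $e^{-p(1-z)t^2}$. The measure $\sigma=P_1-P_0$ has total mass zero, so
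$$|\hat\sigma(\xi)|\le\frac{\xi^2}2\int t^2\,d(P_0+P_1)=O(\omega\xi^2/a^2).$$
Lemma 5.2 bounds the differences in (a) by $O(np\omega N^{-1/2-\epsilon})=O(N^{1/2-\epsilon})$.

The quantity in (b) equals $n'p^r\int t^{2r-2}dP_i=O(np\omega(p/a^2)^{r-1})=O(N)$. For (c), we have $pR=\Omega(N/\ln N)$. Using $a^2K\le4\omega n$, we also have
$$pM_2(\mu_i)=pn'\int(1+t^2)\,dP_i=O(pK+\omega np/a^2)=o(\omega n).$$

It remains to count colors. We have $M_0(\mu_i)=n'\int\frac{1-e^{-t^2}}{t^2}\,dP_i$, where the integrand is $1$ at $t=0$. Theorem 4.3(1) gives
$$M_0(\mu_0)\le(1-\epsilon)T,\qquad M_0(\mu_1)\ge n'\kappa\ge K+\epsilon\omega n/2 .$$
Now $d=o(T)$, $T\to\infty$, and $(\omega n)^2/K\ge N/2\to\infty$. By Chebyshev's inequality, with probability $1-o(1)$ the input $X_0$ has at most $T$ colors and $X_1$ has at least $K$. Hence $p$ is hard. □

**Lemma 6.2** (fixed fractions). *In the setting of Theorem 2.3(2), the rate $(1-\delta)\frac{a^2}{4\ln n}$ is hard for every fixed $a\in(0,a^*)$.*

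*Proof.* Take profiles $\mu_0,\mu_1$ that witness $a$ in the definition of $a^*$, and let $\Delta=M_0(\mu_1)-M_0(\mu_0)>0$. Let $\sigma$ have mass $-\Delta$ at $0$ and mass $\frac12(\mu_1(x)-\mu_0(x))$ at each of $\pm\sqrt x$. By (2), $\sigma$ has spectral gap $a$.

Let $v=v_{\epsilon a}$ and $c=\sup_{t\ge1}v(t)\in(0,1)$. Then $\sigma'=v\sigma/c$ has spectral gap $(1-\epsilon)a$. In particular, $\int d\sigma'=\int t^2d\sigma'=0$. Define
$$\mu_i'(x)=\mu_i(x)\,v(\sqrt x)/c+m\cdot\mathbf 1[x=1],$$
where $m\ge0$ is chosen so that $M_0(\mu_0')=M_0(\mu_0)$. These profiles have finite $r$th moments. Passing from $\mu_0$ to $\mu_0'$ only moves mass to $x=1$. Together with the two identities for $\sigma'$, this gives
$$M_1(\mu_1')=M_1(\mu_0')\le1,\qquad M_0(\mu_1')=M_0(\mu_0)+\Delta/c>q_1 .$$

Fix $\alpha<1$ with $\alpha M_0(\mu_1')>q_1$. Apply Theorem 5.1 to the profiles $\alpha n\mu_i'$, with
$$p=\frac{(1-\epsilon)^2a^2}{4(1+2\epsilon)\ln N}.$$
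Since $N=\Theta(n)$ and $R\ge(1-\alpha)n$, conditions (b) and (c) hold. Condition (a) follows from Lemma 5.2, applied to $\sigma'$ with $u=-\ln(1-p+pz)$ and $M=O(1)$.

With probability $1-o(1)$, the input $X_i$ has $(\alpha M_0(\mu_i')+o(1))n$ colors. This is below $T$ for $i=0$ and above $K$ for $i=1$. □

**Lemma 6.3** (narrow gaps). *Let $N\to\infty$, $\gamma\to0$, and $\tau=\min\{\ln(1/\gamma),\frac12\ln N\}$. Then the rate $(1-\delta)\frac{2\tau}{2\tau+\ln N}$ is hard.*

*Proof.* Take $\nu$ from Lemma 4.5 with $\eta=(1-\epsilon)\tau\to\infty$. Set
$$p=\frac\eta{\eta+(\frac12+\epsilon)\ln N}\le\frac12,\qquad W=\frac N{\eta^{r+3}} .$$
For $x\ge1$, let $\mu_0(x)=W\max\{\nu(x),0\}$ and $\mu_1(x)=W\max\{-\nu(x),0\}$. These profiles have equal first moments, and $M_r(\mu_i)=o(N)$. By Lemma 4.5 and Cauchy's estimate,
$$|\lambda_k(\mu_1)-\lambda_k(\mu_0)|\le Ne^{-\eta(1-p)/p}=N^{1/2-\epsilon}.$$
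Moreover,
$$M_0(\mu_1)-M_0(\mu_0)=We^{-\eta}\gg Ne^{-\tau}=\max\{\gamma N,\sqrt N\}. \tag{4}$$

With $d$ as in Theorem 5.1, let $m=\lfloor T-1-d-\frac12(M_0(\mu_0)+M_0(\mu_1))\rfloor$. Since $N\le T$, eventually $0\le m\le T$. Apply Theorem 5.1 with length $n-m\ge V\ge N$. Here $R\ge(1-o(1))N$ and $p=\Omega(1/\ln N)$, so all its hypotheses hold.

Append $m$ balls with new, distinct colors to both inputs. Their histograms remain indistinguishable. Outside an event of probability $o(1)$, their numbers of colors equal random variables with means $T\mp\frac12We^{-\eta}+O(1)$ and standard deviations $O(\sqrt N)$. By (1), $K-T=\gamma NV/(\rho U)\le\gamma N/\rho^2=O(\gamma N)$. So (4) shows that both promises hold with probability $1-o(1)$. □

In each of the three lemmas, $n$ times the rate tends to infinity. By section 3, they prove the necessity claims of Theorem 2.3.

*Proof of the lower bound in Theorem 2.1.* It suffices to show that $\mathrm{err}(p)\ge0.4$ for some $p=\Omega\big(\beta+\frac{\ln(1/\gamma)}{\ln(2+N)}\big)$.

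If $T>n/2$, apply Lemma 3.2(c) to the triple $(2V,V,2V-U)$, with $m=n-2V$. For this triple, the values of $\beta$, $\rho/\gamma$, and $N$ are
$$\frac{\sqrt{2V}}{2V-U},\qquad \frac U{2(V-U)},\qquad \frac{U^2}{2V}.$$
Each is within a constant factor of its value for $(n,T,K)$. The same then holds for $\ln(1/\gamma)=\ln(1+\rho/\gamma)$. We may therefore assume $T\le n/2$.

The first term comes from the standard birthday and needle arguments [CCMN00, RRSS09]. Let $p=\beta/20\le\sqrt{2T}/(20K)$. Consider an input with $K-1$ special balls of distinct colors, and one further color for all other balls.

- If $T\ge2$, compare it with the input whose special balls are split as evenly as possible among $T-1$ colors. The latter has at most $K^2/T$ monochromatic pairs of special balls. The two histograms agree unless such a pair is sampled, which has probability at most $p^2K^2/T<0.1$.
- If $T=1$, compare it with the monochromatic input. The histograms agree unless a special ball is sampled, which has probability at most $pK<0.1$.

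In both cases $\mathrm{err}(p)\ge0.4$.

For the second term, it suffices to show that every sequence of triples has a subsequence on which the bound holds with some constant. Pass to a subsequence of one of the following kinds.

- *$N$ is bounded.* Then $\ln(1/\gamma)=O(\beta)$ by (1). Indeed, if $\rho\le\frac12$, then $\ln(1/\gamma)\le2\rho=2\beta\sqrt N$. Otherwise $\beta=\Omega(1)$, and $\gamma\ge\beta^2$.
- *$N\to\infty$ and $\gamma=\Omega(1)$.* Then $\ln(1/\gamma)=O(\rho)=O(TU/(Kn))$, and Lemma 6.1 applies.
- *$N\to\infty$ and $\gamma\to0$.* Then eventually $1/\gamma\le N/\rho^2\le4N$, so $\tau=\Omega(\ln(1/\gamma))$, and Lemma 6.3 applies. □

## 7. Matching algorithms.

### 7.1. Unbiased estimators.

Suppose that we take $\mathrm{Po}(pn)$ uniform samples with replacement. A color with $x_i$ balls is then seen $J_i\sim\mathrm{Po}(px_i)$ times, independently of the other colors. The same holds for DISTRIBUTION-SUPPORT-SIZE, where the real number $x_i\ge1$ is $n$ times the probability of the color. Let $D$ be the number of colors.

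Let $f(z)=\sum c_kz^k$ be entire of exponential type, with real coefficients. Define its *estimator* by $g(j)=\sum_kc_k(j)_kp^{-k}$. If $f(0)=0$, then $g(0)=0$, so $\sum_ig(J_i)$ can be computed from the sample. We measure the growth of $f$ using
$$I(z)=|\operatorname{Im}\sqrt z|=\sqrt{(|z|-\operatorname{Re}z)/2}.$$
Note that $I(z-1)\le I(z)+1$.

**Lemma 7.1.** *Let $x>0$ and $J\sim\mathrm{Po}(px)$. Let $Z$ have density $e^{-|Z|^2}/\pi$ on $\mathbb C$, and put $z=x+\sqrt{x/p}\,Z$. Then*
$$\mathsf E\,g(J)=f(x),\qquad \mathsf E\,g(J)^2=\mathsf E|f(z)|^2 .$$
*For fixed $\epsilon>0$, any $a>0$, and $\ell=a^2/(4p)$, we have, uniformly in $x$,*
$$\mathsf E\big[(1+\ell|Z|^2)^2e^{2aI(z)}\big]=O(e^{(1+2\epsilon)\ell}). \tag{5}$$

*Proof.* The first identity follows from $\mathsf E(J)_k=(px)^k$. The second is a form of Parseval's identity for Charlier polynomials. To prove it, use $(j)_k(j)_l=\sum_m\binom km\binom lm m!\,(j)_{k+l-m}$ and $\mathsf E Z^m\bar Z^{m'}=m!\,\mathbf 1[m=m']$. These give
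$$p^{-k-l}\,\mathsf E[(J)_k(J)_l]=\sum_m\binom km\binom lm m!\,x^{k+l-m}p^{-m}=\mathsf E[z^k\bar z^{\,l}].$$
Now sum against $c_kc_l$. The sums converge absolutely because $\sum|c_k|z^k$ also has exponential type.

For (5), write $\sqrt z=s+it$. Then $|z-x|^2=(s^2+t^2-x)^2+4xt^2\ge4xt^2$, so $I(z)\le|Z|/(2\sqrt p)$. Hence
$$2aI(z)\le2\sqrt\ell\,|Z|\le(1+\epsilon)\ell+|Z|^2/(1+\epsilon).$$
The expectation in (5) is thus $O((1+\ell)^2e^{(1+\epsilon)\ell})=O(e^{(1+2\epsilon)\ell})$. □

### 7.2. Wide gaps.

**Lemma 7.2.** *Fix $\epsilon\in(0,1]$. Let $0<T<K<n$ be real numbers with $\rho\le\frac12$, and let $p>0$. There is an algorithm for* DISTINCT-ELEMENTS *that queries $\mathrm{Po}(pn)$ uniform positions and has error*
$$O\Big(\frac1N\exp\frac{(1+\epsilon)^5\rho}{\gamma p}\Big).$$
*If $T\le n/2$, the same holds for* DISTRIBUTION-SUPPORT-SIZE.

*Proof. Construction.* Let $h=(1+\epsilon)\rho/\gamma\le2$, and define $b>0$ by $\sinh^2b=h$. Then $h/2\le b^2\le h$. Put $a=2(1+\epsilon)b$, $\ell=a^2/(4p)$, and $\Lambda=e^{(1+2\epsilon)\ell}$. It suffices to obtain error $O(\Lambda/N)$. Define
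$$S=\frac{\sinh^2b}T+\frac{\cosh^2b}V,\qquad A=\Big(\frac{\sinh b}{TS}\Big)^2,\qquad B=\Big(\frac{\cosh b}{VS}\Big)^2 .$$
Then $\sqrt A\sinh b+\sqrt B\cosh b=1$, so $A\le b^{-2}$ and $B\le1$. By (1),
$$AT+BV=\frac1S=\frac{TV}{T+nh}=\frac{V(K-T)}{V+\epsilon U}.$$
Consequently,
$$\Gamma:=K-T-AT-BV=\frac{\epsilon U(K-T)}{V+\epsilon U}\ge\frac{\epsilon KU}{4n},\qquad b^2\Gamma=\Omega(N). \tag{6}$$

Define entire functions of $y$ by
$$\varphi_0(y)=\big(\sqrt A\sin(b\sqrt y)+\sqrt B\sqrt y\cos(b\sqrt y)\big)^2,\qquad w(y)=\operatorname{sinc}^2(\epsilon b\sqrt y),$$
$$\varphi(y)=\frac{w(y)\varphi_0(y)+A(1-w(y))}{w(-1)+A(w(-1)-1)}.$$
Since $1\le w(-1)=1+O(b^2)$, the denominator lies between $1$ and a constant. Since $\varphi_0(-1)=-1$, we have $\varphi(-1)=-1$. Also $\varphi(0)=0$.

Let $\psi(y)=\min\{b^2y,1\}$. For $y\ge0$ we have $1-w(y)=\Omega(\psi(y))$, and Cauchy–Schwarz gives $0\le\varphi_0(y)\le A+By$. So there is $c=c(\epsilon)>0$ such that
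$$cA\,\psi(y)\le\varphi(y)\le A+By-cBy\,\psi(y)\qquad(y\ge0). \tag{7}$$
For complex $y$, we have $|\varphi_0(y)|\le2(A+B|y|)e^{2bI(y)}$ and $|w(y)|\le\min\{1,(\epsilon^2b^2|y|)^{-1}\}e^{2\epsilon bI(y)}$. Hence
$$|1+\varphi(z-1)|=O(b^{-2}e^{aI(z)})\qquad(z\in\mathbb C). \tag{8}$$

Put $y_i=x_i-1$, $\Psi=D+\sum_i\varphi(y_i)$, and $W=\sum_iy_i\psi(y_i)$. Since $\sum y_i=n-D$ and $B\le1$, inequality (7) gives
$$D\ge K\ \Rightarrow\ \Psi\ge K,\qquad\quad D\le T\ \Rightarrow\ \Psi\le K-\Gamma-cBW. \tag{9}$$
The algorithm computes an unbiased estimate $\hat\Psi$ of $\Psi$. It answers "at least $K$" exactly when $\hat\Psi\ge K-\Gamma/2$.

*Analysis.* We bound the variance and apply Chebyshev's inequality. Note that $1/p\le\ell/b^2$. So for $1\le x\le b^{-2}$, the point $z$ of Lemma 7.1 satisfies
$$1+|z|^2\le3xb^{-2}(1+\ell|Z|^2). \tag{10}$$
Note also that $e^{aI(z)}=O(1)$ on the disk $|z|\le4b^{-2}$.

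*Case 1: $K\le n/2$.* Here $nh\ge T$ and $V\ge n/2$, so $\sqrt{Ah}=hV/(T+nh)\ge\frac14$. Thus $A=\Omega(b^{-2})$. Also $\Gamma=\Omega(K)$ and $N\ge T/4$.

Take $f(z)=1+\varphi(z-1)$ and $\hat\Psi=\sum g(J_i)$. We have $f(0)=0$. By (8) and the maximum principle for $f(z)/z$ on the disk above,
$$|f(z)|=O\big(\min\{|z|,b^{-2}\}e^{aI(z)}\big).$$
Lemma 7.1 and (10) give $\mathsf{Var}\,g(J_i)=O(\Lambda b^{-4}\psi(x_i))$.

If $D\le T$, the error probability is $O(\Lambda T/(b^2\Gamma)^2)=O(\Lambda/N)$.

If $D\ge K$, use $\psi(x_i)\le b^2+\psi(y_i)$ and the lower bound in (7) to get $\mathsf{Var}\,\hat\Psi=O(\Lambda b^{-2}\Psi)$. The distance from $\Psi$ to the cutoff is $\Omega(\Psi)$. So the error probability is $O(\Lambda/(b^2K))=O(\Lambda/N)$.

*Case 2: $K>n/2$.* Here $VS\le2V/(K-T)=2n/(\gamma K)\le8$, so $B\ge1/64$. Also $\Gamma=\Omega(U)$.

Take $f(z)=1+\varphi(z-1)-z$ and $\hat\Psi=n+\sum g(J_i)$. Now $f(0)=f(1)=0$. By (8) and the maximum principle for $f(z)/(z(z-1))$,
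$$|f(z)|=O\big(b^2(1+|z|^2)e^{aI(z)}\big).$$
For $x_i\le b^{-2}$, Lemma 7.1 and (10) give variance $O(\Lambda x_i^2)$. For larger $x_i$, treat the linear term separately. Its estimator has variance $x_i/p$, and by (8) the rest has variance $O(\Lambda b^{-4})$. In both ranges,
$$\mathsf{Var}\,g(J_i)=O(\Lambda b^{-2}x_i\psi(x_i)).$$

The colors with $x_i\ge2$ therefore contribute variance $O(\Lambda W/b^2)$. If $D\ge K$, then $W\le U=O(\Gamma)$. If $D\le T$, then by (9) the distance from $\Psi$ to the cutoff is $\Omega(\Gamma+W)$. Either way, these colors contribute $O(\Lambda/(b^2\Gamma))=O(\Lambda/N)$ to Chebyshev's bound.

The colors with $x_i<2$ contribute $O(\Lambda n/U^2)=O(\Lambda T/(VN))$ to that bound. If $T\le n/2$, this completes the proof for both problems.

For DISTINCT-ELEMENTS with $T>n/2$, omit from $\sum g(J_i)$ every color of which only one position was sampled. For a color with $x$ balls, the omitted term has expectation $xe^{-p(x-1)}f(1)=0$. So the means are unchanged and the variances do not increase. Colors with $x_i=1$ now contribute nothing. □

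### 7.3. Fixed fractions.

**Lemma 7.3.** *In the setting of Theorem 2.3(2), $\frac{a^2n}{4\ln n}$ queries are asymptotically sufficient for every fixed $a>a^*$.*

*Proof.* Consider the two sets of profiles
$$\mathcal K_0=\{\mu:M_1(\mu)\le1,\ M_0(\mu)\le q_0\},\qquad \mathcal K_1=\{\mu:M_1(\mu)\le1,\ M_0(\mu)\ge q_1\}.$$
They are convex. They are also compact in $\ell^1$, since they are closed and the bound on $M_1$ controls their tails. The map that sends $\mu$ to the function $\xi\mapsto\sum_x\mu(x)(1-\cos(\xi\sqrt x))$ is linear and continuous from $\ell^1$ to $C[0,a]$. Since $a>a^*$, the images of the two sets are disjoint.

By the Hahn–Banach and Riesz theorems, there is a finite signed measure $\chi$ on $[0,a]$ such that $f(z)=\int(1-\cos(\xi\sqrt z))\,d\chi(\xi)$ satisfies
$$\max_{\mu\in\mathcal K_0}\sum_xf(x)\mu(x)<\min_{\mu\in\mathcal K_1}\sum_xf(x)\mu(x).$$
This function is entire and does not depend on $n$. It satisfies $f(0)=0$ and $|f(z)|=O(e^{aI(z)})$.

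Divide the profile of the input by $n$. If $D\le T$, the result is within $o(1)$ of $\mathcal K_0$ in $\ell^1$, as one sees by scaling it down. If $D\ge K$, it is within $o(1)$ of $\mathcal K_1$, as one sees by mixing it with the unit mass at $x=1$. So the values of $\sum_if(x_i)$ in the two cases are separated by $\Omega(n)$.

Take $p=(1+3\epsilon)a^2/(4\ln n)$ for any fixed $\epsilon>0$. By Lemma 7.1, the estimate $\sum g(J_i)$ has variance $O(ne^{(1+2\epsilon)\ell})=o(n^2)$. So it separates the cases with error $o(1)$. With probability $1-o(1)$, it uses $(1+o(1))pn$ samples. □

### 7.4. Narrow gaps.

**Lemma 7.4.** *Let $\gamma\le\frac12$ and $\lambda=2\ln(192/\gamma)$. For $p\le\frac12$,*
$$\mathrm{err}(p)=O\big(\lambda^2e^{\lambda(1-p)/p}/N\big).$$
*For fixed $p>\frac12$, $\mathrm{err}(p)=O(1/(\gamma^2N))$.*

*Proof.* In this proof $J_i\sim\mathrm{Bin}(x_i,p)$. The Laguerre polynomials $\mathcal L_j(v)=\sum_k\binom jk(-v)^k/k!$ satisfy $|\mathcal L_j(v)|\le e^{v/2}$ for all $v\ge0$ [Sze75, (7.21.3)]. Their definition gives $\mathsf E\,\mathcal L_{J_i}(v/p)=\mathcal L_{x_i}(v)$, and $\int_0^\infty e^{-v}\mathcal L_x(v)\,dv=0$ for $x\ge1$. Put
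$$g(j)=\int_0^\lambda e^{-v}(1-\mathcal L_j(v/p))\,dv,\qquad f(x)=\int_0^\lambda e^{-v}(1-\mathcal L_x(v))\,dv .$$
Then $g(0)=0$ and $\mathsf E\,g(J_i)=f(x_i)$. Moreover,
$$|f(x)-1|\le4e^{-\lambda/2}\quad(x\ge1),\qquad |g(j)|\le\Lambda:=2\int_0^\lambda e^{v(1/(2p)-1)}dv .$$
Also $g(1)=f(1)/p$, with $0\le f(1)\le1$. We estimate either the number of colors or the number of repetitions.

- If $K\le n/2$, let $Y=D$, $Y_1=K$, and $\hat Y=\sum g(J_i)$.
- If $K>n/2$, let $Y=n-D$, $Y_1=V$, and $\hat Y=\sum\big(g(1)J_i-g(J_i)\big)$.

In both cases $Y_1\ge N$, and it suffices to distinguish $Y\ge Y_1$ from $Y\le(1-\gamma/2)Y_1$.

In the second case, a color with $x_i=1$ contributes exactly $0$. Any other color has bias at most $4e^{-\lambda/2}(x_i+1)\le12e^{-\lambda/2}(x_i-1)$ and variance at most $2x_i/p+2\Lambda^2$. So in both cases,
$$|\mathsf E\hat Y-Y|\le\gamma Y/16,\qquad \mathsf{Var}\,\hat Y\le(4/p+2\Lambda^2)Y.$$
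Compare $\hat Y$ with $(1-\gamma/4)Y_1$. The answer is correct if $|\hat Y-\mathsf E\hat Y|\le\gamma\max\{Y,Y_1\}/16$. The error probability is therefore $O\big((1/p+\Lambda^2)/(\gamma^2N)\big)$.

For fixed $p>\frac12$, we have $\Lambda=O(1)$. For $p\le\frac12$, we have $1/p+\Lambda^2=O(\lambda^2e^{\lambda(1/p-2)})$ and $\gamma^{-2}\le e^\lambda$. □

### 7.5. Completing the proofs.

The algorithms above use a random number of queries, with mean $pn$. Stopping them after $100pn$ queries adds at most $0.01$ to the error. If $pn\to\infty$, stopping them after $(1+\delta)pn$ queries adds $o(1)$.

*Proof of the upper bound in Theorem 2.1.* As before, we may pass to a subsequence of one of the following kinds.

- *$N\to\infty$ and $\rho\le\frac12$.* Use Lemma 7.2 with $\epsilon=1$ and $p=128\rho/\ln N$, and note that $\rho\le\ln(1/\gamma)$.
- *$N\to\infty$ and $\rho>\frac12$.* Let $p=2\lambda/\ln N=O(\ln(1/\gamma)/\ln N)$. If $p\le\frac12$, use Lemma 7.4. Otherwise, read the whole input.
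- *$\beta=\Omega(1)$.* Read the whole input.
- *$N$ is bounded and $\beta\to0$.* We move the thresholds closer together, as follows.

Let $N_0$ be an absolute constant such that Lemma 7.2, with $\epsilon=1$ and $p=\rho$, gives error at most $0.1$ whenever $N\ge N_0$. Put
$$T'=\max\{T,4N_0\},\qquad V'=n-T',\qquad K'=n-\max\big\{U,\sqrt{N_0nV'/T'}\big\}.$$
Since $\beta\ge1/K$, we have $n\to\infty$. Hence $T'=\Theta(T)$ and $V'=\Theta(V)$. The square root is at most $n/2$, so $K/2\le K'\le K$. The parameters of $(n,T',K')$ therefore satisfy $\beta'=\Theta(\beta)$, $N_0\le N'=O(1)$, and $\rho'=\beta'\sqrt{N'}=O(\beta)$.

Eventually $\rho'\le\frac12$, which also implies $T'<K'$. Lemma 7.2 solves the problem $(n,T',K')$, and hence the original one, with $O(n\rho')=O(n\beta)$ queries. □

*Proof of Theorem 2.3.* Necessity was shown in section 6. For sufficiency in part 1, note that $T\le K/2$ implies $\rho\le\frac12$ and $T\le n/2$. Apply Lemma 7.2 with $p=(1+\epsilon)^6\rho/(\gamma\ln N)$. The error is $o(1)$, and by (1),
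$$pn=(1+\epsilon)^6\frac{TU}{(K-T)\ln N}\to\infty .$$

In part 2, Theorem 2.1 gives $Q=\Theta(n/\ln n)$. Lemma 6.2 then rules out $a^*=\infty$, and Lemma 7.3 rules out $a^*=0$. Letting $a\to a^*$ in the two lemmas gives the threshold.

In part 3, let $\tau=\ln(1/\gamma)$, which is eventually at most $\frac12\ln N$. Then $\lambda=(2+o(1))\tau$. Fix $\delta\in(0,1)$ and take $p=(1+\delta)\frac{2\tau}{2\tau+\ln N}$. If $p\le\frac12$, then
$$\frac{\lambda(1-p)}p\le\frac{(1+o(1))\ln N}{1+\delta},$$
and Lemma 7.4 gives error $o(1)$. If $p>\frac12$, use the fixed rate $(1+\delta)/2\le(1+\delta)p$ instead. The error is then $O(1/(\gamma^2N))=o(1)$. Since $\delta$ is arbitrary, the proof is complete. □

## Appendix A. Binomial and Poisson distributions.

**Claim A.1.** *Let $0<p\le\frac12$, and let $m,k\ge1$ be integers.*

1. *The statistical difference between $\mathrm{Bin}(m,p)$ and $\mathrm{Bin}(m+1,p)$ is $O(\sqrt{p/m})$.*
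2. *$\Pr[\mathrm{Bin}(\lceil k/p\rceil,p)=k]=\Omega(k^{-1/2})$.*
3. *Consider two sequences of independent Poisson variables, with summable means $\lambda_j$ and $\lambda_j'$. The square of their statistical difference is at most $\sum_j(\sqrt{\lambda_j}-\sqrt{\lambda_j'})^2$. Each term is at most $|\lambda_j-\lambda_j'|$, and at most $(\lambda_j-\lambda_j')^2/\lambda_j$ when $\lambda_j>0$.*

*Proof.* For item 1, let $X\sim\mathrm{Bin}(m,p)$. The difference is $p$ times the statistical difference between $X$ and $X+1$. By unimodality, the latter equals $\max_j\Pr[X=j]$, which is $O(1/\sqrt{mp})$ by Stirling's formula.

For item 2, note that $\lfloor(\lceil k/p\rceil+1)p\rfloor=k$, so $k$ is a mode. The variance is at most $k+1$. By Chebyshev's inequality, half of the mass lies on $O(\sqrt k)$ integers.

For item 3, the Hellinger affinity of the two product distributions is $\alpha=\exp\big(-\frac12\sum_j(\sqrt{\lambda_j}-\sqrt{\lambda_j'})^2\big)$. By Cauchy–Schwarz, the squared statistical difference is at most $1-\alpha^2$, which is at most the stated sum. The bounds on each term follow from $\sqrt\lambda-\sqrt{\lambda'}=(\lambda-\lambda')/(\sqrt\lambda+\sqrt{\lambda'})$. □
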